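# Viral Campaigns under Subcritical Weighted Cascades: A Logarithmic Approximation for the Disagreement–Controversy Index and the Price of Backfire

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Tu and Neumann, viral content spreads from $k$ seed users and shifts the innate opinions of the users it reaches. The network then settles at the Friedkin–Johnsen equilibrium. Their guarantees for quadratic network indices are data-dependent, and they left approximation algorithms for polarizing content open.

We give worst-case guarantees for subcritical weighted cascades. Here weighted degrees are at least 1, influence probabilities are at most those of the weighted cascade model, and the resharing probability is a constant below 1. For marketing content, we approximate the largest increase of the disagreement–controversy index within $O(\log k)$. For polarizing content whose two camps each contain a constant fraction of the users, we approximate the largest value of polarization plus disagreement within $O((1+a)\log k)$, where $a$ is the maximum density of the edges between the camps. The same ratio holds for the increase of this index if the content pushes no user toward the average expressed opinion.

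We also prove lower bounds on weighted graphs. The linear dependence on $a$ is optimal unless P = NP, and no constant ratio is possible under the Small-Set Expansion Hypothesis. Without the last assumption on the content, it is NP-hard to decide whether the index can be increased at all.

## 1 Introduction

A post that goes viral affects a social network twice. It changes the minds of some of its readers, and these readers then influence people who never saw it. Tu and Neumann [24] captured both effects in the *spread–acknowledge model*, which combines independent cascades [14] with the Friedkin–Johnsen (FJ) model [9]. They used it to ask how much discord a campaign with $k$ seed users can create.

This question is algorithmically difficult. Discord is a quadratic form in the opinions, so seeds reinforce each other, as in the densest $k$-subgraph problem. Their cascades also overlap, as in influence maximization. With polarizing content, which backfires on its opponents, the effects on different users can even cancel.

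For marketing content, Tu and Neumann obtained a data-dependent guarantee from the sandwich method [16]. This guarantee can be weak under the weighted cascade probabilities of their experiments. For example, on $k$ disjoint cliques of size $k$ with all opinions 0, influence maximization places one seed in each clique, and the certified ratio is of order $k$. For polarizing content they gave heuristics and asked for approximation algorithms. We therefore study three questions:

1. *Does a quadratic index admit a good worst-case approximation under weighted cascades?*
2. *Can such a guarantee be extended to polarizing content?*
3. *Which property of a network makes backfire computationally hard?*

**Our contributions.** We answer these questions for *subcritical weighted cascades* (Section 3). This setting covers the edge weights and influence probabilities of the experiments in [24], with any fixed resharing probability $\delta<1$.

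For marketing content, we give an $O(\log k)$-approximation for the increase of the disagreement–controversy index (Theorem 4). It holds for every graph topology, all innate opinions and every budget.

For polarizing content, we consider polarization plus disagreement, the mean-centered version of that index. If each camp contains a constant fraction of the users, we obtain ratio $O((1+a)\log k)$, where $a$ is the maximum density of the cross-camp edges (Theorem 5). The camps themselves may be arbitrarily dense. The guarantee applies to the value of the index on all such instances. It also applies to its increase on *aligned* instances, where the content pushes no user toward the average expressed opinion.

On weighted graphs, the factor $a$ and some super-constant factor are both unavoidable under standard assumptions. Without alignment, the increase cannot be approximated at all (Theorem 9). For balanced camps and each constant $a$, this determines the best ratio up to a factor $O(\log k)$.

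Our algorithm rests on two observations. First, the cascade and the opinion dynamics are governed by the same random walk. We can therefore move every opinion change back to the seed that caused it, with an error bounded by a submodular function. Second, the FJ matrix satisfies a maximum principle, which makes the remaining dense-subgraph problem approximable within a logarithmic factor.

Our results do not cover polarization, disagreement or controversy individually. All proofs are in the appendix.

## 2 Related work

We build on the model of Tu and Neumann [24]. Musco et al. [17] introduced the sum of polarization and disagreement as an objective. Chen and Rácz [7] and Gaitonde et al. [10] studied adversaries who change innate opinions directly. In that setting, Tu et al. [25] gave constant-factor approximations for polarization and disagreement when $k=\Omega(n)$ and the initial discord is small. These works have no cascade. Biondi et al. [5] analyze expected opinion trajectories in a different coupling of cascades and FJ dynamics. We know of no earlier polylogarithmic guarantee for a quadratic index in the spread–acknowledge model.

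Wang et al. [27] bound a pairwise objective from below by counting the pairs reached from a common seed. We use the same function. We control the remaining pairs with the van den Berg–Kesten–Reimer inequality [3, 22], in the spirit of the tree-graph inequalities of percolation theory [1].

For general graphs, the known approximation ratios for densest $k$-subgraph are polynomial [4]. Our problem is closer to small-set expansion and the spectral profile [21]. Sweeping a diffusion vector is standard in local partitioning [2]. Kwok and Lau [15] and Oveis Gharan and Trevisan [19] used it to find small sparse cuts with a logarithmic loss. Our sweep handles arbitrary node weights, and its analysis is a discrete truncation argument in the style of Stampacchia [23]. Our ordered threshold scan follows an idea of Udwani [26], and the repeated extraction of dense groups follows Feige et al. [8]. Chan et al. [6] previously derived hardness of sparse PCA from small-set expansion.

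## 3 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, weight matrix $W$, weighted degrees $d_u$, degree matrix $D$ and Laplacian $L=D-W$. For a vector $x$ and a set $U$, we write $x(U)=\sum_{u\in U}x_u$, and $x_U$ is $x$ with the entries outside $U$ set to zero. The budget satisfies $1\le k\le n$, and $H_k=\sum_{j\le k}1/j\le 1+\ln k$.

**Friedkin–Johnsen model.** Innate opinions $s\in[0,1]^n$ lead to expressed opinions $z=Bs$, where $B=(I+L)^{-1}$. We write $\bar z$ for their average. We study the following indices.

| Index | Definition | Matrix |
|---|---|---|
| Disagreement–controversy | $z^\top Lz+\sum_u z_u^2$ | $B$ |
| Polarization plus disagreement | $z^\top Lz+\sum_u (z_u-\bar z)^2$ | $K=B-\mathbf 1\mathbf 1^\top/n$ |

The matrix $B$ is entrywise non-negative, with $B\mathbf 1=\mathbf 1$ and $\mathbf 1\mathbf 1^\top/n\preceq B\preceq I$. Put $\|x\|_B^2=x^\top Bx$ and $\mathcal E(f)=f^\top(I+L)f$. The norm $\|\cdot\|_B$ is monotone on non-negative vectors, and

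$$\|x\|_B=\max_{f\ne0}\frac{\langle x,f\rangle}{\sqrt{\mathcal E(f)}}.\tag{1}$$

In particular, $B_{uu}\ge\max\{1/n,\,1/(1+d_u)\}$.

**Spread–acknowledge model.** We use the possible-world description from [24]. Each edge gives two arcs. Independently, arc $(v,u)$ is labeled *spread* with probability $\delta p_{vu}$, *acknowledge* with probability $(1-\delta)p_{vu}$, and *ignore* otherwise. A path is *live* if its last arc is not labeled ignore and all its other arcs are labeled spread. Node $v$ *reaches* $u$ if $u=v$ or there is a live path from $v$ to $u$.

Let $R(S)$ be the set of nodes reached from a seed set $S$. The adjusted innate opinions are $\hat s=s+\Delta_{R(S)}$, where $\Delta$ depends on the content and on a parameter $\varepsilon>0$:

- *Marketing content:* $\Delta_u=\min\{\varepsilon,1-s_u\}$ for all $u$.
- *Polarizing content:* a threshold $\tau$ defines camps $V_+=\{u:s_u\ge\tau\}$ and $V_-=V\setminus V_+$. We have $\Delta_u=\min\{\varepsilon,1-s_u\}$ on $V_+$ and $\Delta_u=-\min\{\varepsilon,s_u\}$ on $V_-$.

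**Subcritical weighted cascades.** Throughout the paper we assume that

$$d_u\ge1,\qquad p_{vu}\le \frac{w_{uv}}{d_u},\qquad \delta<1.\tag{WC}$$

The weighted cascade model on an unweighted graph without isolated nodes satisfies the first two conditions. We set $\kappa=4/(1-\delta)^2$.

## 4 Reducing Viral Content to Weights on the Seed Nodes

Let $c_u=|\Delta_u|$, and let $\nu_S=c_{R(S)}$ be the random vector of absolute opinion changes. Our central object is the quadratic term

$$Q(S)=\mathbb E\|\nu_S\|_B^2=\sum_{u,v}c_uc_vB_{uv}\Pr[u,v\in R(S)].$$

### 4.1 Separating the correlations

Define

$$C(S)=\sum_{u,v}c_uc_vB_{uv}\Pr[\text{some single node of }S\text{ reaches both }u\text{ and }v].$$

This is a weighted coverage function, so it is monotone and submodular. It accounts for all correlations in the cascade.

**Lemma 1.** *For every $S$,*
$$\max\{C(S),\|\mathbb E\nu_S\|_B^2\}\le Q(S)\le C(S)+\|\mathbb E\nu_S\|_B^2.$$

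### 4.2 Moving the opinion changes to the seeds

It remains to understand $\mathbb E\nu_S$, which may be spread over the whole network. Let $m(S)=\mathbb E[c(R(S))]$ be the weighted influence of $S$, and let $m_A(S)=m(A\cup S)-m(A)$. These functions are monotone and submodular.

For a set function $g$ and a list $\sigma=(v_1,\dots,v_j)$ of distinct nodes, the *marginal vector* $y(g,\sigma)$ has entry
$$g(\{v_1,\dots,v_i\})-g(\{v_1,\dots,v_{i-1}\})$$
at $v_i$ and is zero elsewhere. Thus $y(m,\sigma)$ places the entire effect of the campaign on its seeds. The next lemma bounds the error of doing so. It is the only step of our algorithmic analysis that uses (WC).

**Lemma 2.** *For every set $A$ and every list $\sigma$ with node set $S$,*
$$\big\|\mathbb E\nu_{A\cup S}-\mathbb E\nu_A-y(m_A,\sigma)\big\|_B^2\le\kappa\,C(S).$$

### 4.3 Removing the backfire

Let $w_\times(U)$ be the total weight of the edges between $U\cap V_+$ and $U\cap V_-$. We define the *cross-camp density* and the *balance* by

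$$a=\max_{U\neq\emptyset}\frac{w_\times(U)}{|U|},\qquad \gamma=\frac{\min\{|V_+|,|V_-|\}}n.$$

In an unweighted graph, $a$ is at most the arboricity of the cross-camp edges. It can therefore be small even if some users have many neighbors in the other camp. These two parameters limit how much opposite opinion changes can cancel.

**Lemma 3.** *Let $\gamma>0$ and $\Lambda=6(1+a)/\gamma^2$. If $x\ge0$ on $V_+$ and $x\le0$ on $V_-$, then*
$$\Lambda^{-1}\big\||x|\big\|_B^2\le x^\top Kx\le\big\||x|\big\|_B^2,$$
*where $|x|$ is taken entrywise.*

## 5 Algorithms

We first state our guarantees (Section 5.1). We then describe the main subroutine (Section 5.2) and the full algorithm (Section 5.3).

### 5.1 Maximizing network indices

The algorithms in the next three theorems run in randomized polynomial time, return at most $k$ seeds, and succeed with probability at least $1-2^{-n}$. All constants hidden by $O(\cdot)$ in these theorems are absolute.

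**Theorem 4.** *Assume (WC). For marketing content, the increase $\mathbb E[\hat s^\top B\hat s]-s^\top Bs$ of the disagreement–controversy index can be maximized within a factor $O\big(H_k/(1-\delta)^2\big)$.*

For polarizing content, let $F(S)=\mathbb E[\hat s^\top K\hat s]$, $F_0=F(\emptyset)$ and $F^*=\max_{|S|\le k}F(S)$. With $z=Bs$, define
$$\omega=2\sum_u\max\{0,-\Delta_u(z_u-\bar z)\}.$$
We call an instance *aligned* if $\omega=0$. This holds, for example, if all supporters express opinions above the average and all opponents express opinions below it.

**Theorem 5.** *Assume (WC) and $\gamma>0$. For polarizing content, there is a ratio*
$$\rho=O\!\left(\frac{(1+a)H_k}{\gamma^2(1-\delta)^2}\right)$$
*such that we can find*

1. *a seed set $S$ with $F(S)\ge F^*/\rho$, and*
2. *a seed set $S'$ with $F(S')-F_0\ge (F^*-F_0)/\rho-\omega$.*

*In particular, the increase is approximated within $\rho$ on aligned instances.*

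Both theorems follow from a guarantee for the quadratic term.

**Theorem 6.** *Assume (WC). For every $c\ge0$, the function $Q$ can be maximized within a factor $O(\kappa H_k)$. The algorithm also estimates the value of its solution within a factor 2.*

### 5.2 Finding a dense group of seeds

In a general graph, a node of large degree does not certify a dense subgraph, as a star shows. For the matrix $B$ it does, up to a factor $H_k$.

**Lemma 7.** *Let $y\ge0$ have support $T$ with $1\le|T|\le k$, and suppose that $y_u\ge\mu>0$ on $T$. Sort $T$ by non-increasing value of $By$. Then some non-empty prefix $U$ satisfies*
$$\frac{\|y_U\|_B^2}{|U|}\ge\frac{\mu}{H_k}\max_{v\in V}(By)_v.$$

It therefore suffices to find heavy seeds that move the expressed opinion of a single user $v$ as far as possible. The weight of a seed depends on the seeds chosen before it, so we consider the candidates in order of their effect on $v$.

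**Algorithm 1: DenseGroup$(g,k)$.** Let $g_{\max}=\max_u g(\{u\})$. For every $v\in V$ and all $\mu,\theta\in\{2^{-i}g_{\max}:i=0,1,\dots,\lceil\log_2(16kn)\rceil\}$:

1. Scan the nodes $u$ by non-increasing $B_{vu}$. Let $r_u$ be the marginal value of $u$ with respect to the nodes accepted so far. Accept $u$ if $r_u\ge\mu$ and $B_{vu}r_u\ge\theta/k$. Stop once $k$ nodes have been accepted.
2. If some node was accepted, apply Lemma 7 to the marginal vector of the accepted list. Record the resulting set $U$, listed in scan order.

Return the recorded list $\sigma$ that maximizes $\|y(g,\sigma)\|_B^2/|\sigma|$.

Let $\Gamma(g)=\max_{|\sigma|\le k}\|y(g,\sigma)\|_B^2$.

**Lemma 8.** *Let $g\not\equiv0$ be monotone and submodular with $g(\emptyset)=0$. Algorithm 1 returns a list $\sigma$ with $1\le|\sigma|\le k$, all of whose marginal values are positive, such that*
$$\frac{\|y(g,\sigma)\|_B^2}{|\sigma|}\ge\frac{\Gamma(g)}{64kH_k}.$$

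### 5.3 Maximizing the quadratic term

Our algorithm compares a greedy solution for $C$ with a solution made of dense groups.

**Algorithm 2: MaxQuadratic$(k)$.**

1. Let $S_0$ be the greedy solution of size $k$ for $C$.
2. Start with an empty list $A$. While $|A|<k$ and $m_A\not\equiv0$, append DenseGroup$(m_A,k)$ to $A$.
3. Split $A$ into sets $S_1,S_2$ of size at most $k$.
4. Return the set among $S_0,S_1,S_2$ with the largest value of $Q$.

The functions $m$, $C$ and $Q$ are evaluated on one polynomial-size sample of possible worlds.

## 6 Hardness

We call a problem NP-hard to approximate if the corresponding gap problem is NP-hard. All instances below are weighted graphs that satisfy (WC).

We use the Small-Set Expansion Hypothesis [20] in the following form. For every $\eta>0$ there is an $\alpha>0$ such that, given a regular graph with random-walk matrix $P$ and $k=\alpha n$, it is NP-hard to distinguish between two cases:

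- *Yes:* some set $S$ of size $k$ has $\mathbf 1_S^\top P\mathbf 1_S\ge(1-\eta)k$.
- *No:* every set $S$ of size $k$ has $\mathbf 1_S^\top P\mathbf 1_S\le\eta k$.

**Theorem 9.** *Fix $\delta\in(0,1)$.*

1. *Under the Small-Set Expansion Hypothesis, the objective of Theorem 4 is NP-hard to approximate within any constant, even if $p_{vu}=w_{uv}/d_u$. The same holds for $F$ and $F-F_0$ on aligned instances with $a=0$ and $\gamma=1/2$.*
2. *There is an absolute constant $c_0>0$ such that, for every sufficiently large constant $a_0$, both $F$ and $F-F_0$ are NP-hard to approximate within $c_0a_0$ on aligned instances with $a\le a_0$ and $\gamma\ge1/3$.*
3. *Without alignment, deciding whether $F^*>F_0$ is NP-hard, even if $a=0$, $\gamma=1/3$ and all $p_{vu}=0$.*

## 7 Conclusions

Under subcritical weighted cascades, the increase of the disagreement–controversy index under marketing content admits an $O(\log k)$-approximation. For polarization plus disagreement with balanced camps, backfire costs a further factor that is linear in the cross-camp density. Thus networks that are already divided into echo chambers are those in which near-optimal polarizing campaigns are guaranteed to be easy to find.

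We have not treated the critical case $\delta=1$ or the individual indices, and we do not know whether the dependence on $\gamma$ is necessary. We also did not optimize the running time. A nearly linear-time version would be valuable in practice.

## A Overview of the Appendix

- Sections B.1–B.3 prove the reductions of Section 4.
- Sections B.4–B.7 analyze the algorithms.
- Section B.8 proves the hardness results.

## B Omitted Proofs

### B.1 Proof of Lemma 1

The inequality $C(S)\le Q(S)$ holds term by term, and $\|\mathbb E\nu_S\|_B^2\le Q(S)$ is Jensen's inequality.

For the upper bound we use the van den Berg–Kesten–Reimer inequality [3, 22]. It states that, in a finite product probability space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities. Our coordinates are the arc labels.

Suppose that $u,v\in R(S)$ but no single seed reaches both. Take live paths from $S$ to $u$ and to $v$, which may be empty. Assume they share an arc $(x,x')$. The first path consists of spread arcs up to $x$. Continuing from $x$ along the second path and erasing loops shows that the first seed also reaches $v$, a contradiction.

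Hence the paths are arc-disjoint, and they certify $u\in R(S)$ and $v\in R(S)$ disjointly. This gives
$$\Pr[u,v\in R(S)]\le\Pr[\text{a single seed reaches both}]+\Pr[u\in R(S)]\Pr[v\in R(S)].$$
Multiply by $c_uc_vB_{uv}\ge0$ and sum. ∎

### B.2 Proof of Lemma 2

*Step I: Cascades are dominated by short random walks.* Let $P=D^{-1}W$. By (WC), a path $v_0,\dots,v_j$ is live with probability at most $\delta^{j-1}\prod_{i=1}^jP_{v_iv_{i-1}}$. So for $u\ne v$,
$$\Pr[v\text{ reaches }u]\le\sum_{j\ge1}\delta^{j-1}(P^j)_{uv}.$$

The matrix $P$ is self-adjoint for the inner product given by $D$. Its eigenvalues lie in $[-1,1]$, where $1-\lambda^j\le j(1-\lambda)$. Thus, for every $f$,
$$\sum_{u,v}d_u(P^j)_{uv}(f_u-f_v)^2=2f^\top D(I-P^j)f\le2j\,f^\top Lf.$$
Since $1/B_{uu}\le1+d_u\le2d_u$ and $\sum_{j\ge1}j\delta^{j-1}=(1-\delta)^{-2}$, we obtain
$$\sum_{u,v}\Pr[v\text{ reaches }u]\,\frac{(f_u-f_v)^2}{B_{uu}}\le\kappa\,\mathcal E(f).\tag{2}$$

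*Step II: Assigning users to seeds.* In each possible world, assign every $u\in R(S)\setminus R(A)$ to the first node of $\sigma$ that reaches it. Let $\pi_{uv}$ be the probability that $u$ is assigned to $v$. Put $x=\mathbb E\nu_{A\cup S}-\mathbb E\nu_A$ and $y=y(m_A,\sigma)$. Then $x_u=c_u\sum_v\pi_{uv}$ and $y_v=\sum_uc_u\pi_{uv}$. By Cauchy–Schwarz,
$$\langle x-y,f\rangle^2=\Big(\sum_{u,v}c_u\pi_{uv}(f_u-f_v)\Big)^2\le\Big(\sum_{u,v}\pi_{uv}c_u^2B_{uu}\Big)\Big(\sum_{u,v}\pi_{uv}\frac{(f_u-f_v)^2}{B_{uu}}\Big).$$

The first factor is at most $\sum_uc_u^2B_{uu}\Pr[u\in R(S)]$, which is the diagonal part of $C(S)$. The second is at most $\kappa\mathcal E(f)$ by (2). The lemma follows from (1). ∎

### B.3 Proof of Lemma 3

The upper bound holds because $K\preceq B$ and $B$ is entrywise non-negative.

For the lower bound, assume $x\ne0$. Since $B\mathbf 1=\mathbf 1$, we have $x^\top Kx=\min_t\|x-t\mathbf 1\|_B^2$. By (1),
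$$x^\top Kx\ge\langle x,g\rangle^2/\mathcal E(g)\quad\text{for every }g\ne0\text{ with }g(V)=0.\tag{3}$$

Let $f=B|x|\ge0$, so that $\langle|x|,f\rangle=\mathcal E(f)=\||x|\|_B^2$. By symmetry, assume $f(V_+)\ge f(V_-)$. Put
$$f'=f_{V_+}-f_{V_-},\qquad t=\frac{f'(V)}{|V_-|}\ge0,\qquad g=f'-t\mathbf 1_{V_-}.$$
Then $g(V)=0$ and $\langle x,g\rangle\ge\mathcal E(f)$. It remains to bound $\mathcal E(g)$.

On a cross-camp edge $uv$,
$$(f'_u-f'_v)^2=(f_u+f_v)^2\le2(f_u-f_v)^2+8\min\{f_u^2,f_v^2\}.$$
Summing over these edges, the definition of $a$ gives
$$\sum w_{uv}\min\{f_u^2,f_v^2\}=\int_0^\infty w_\times(\{u:f_u^2>r\})\,dr\le a\|f\|_2^2.$$
Hence $\mathcal E(f')\le(2+8a)\mathcal E(f)$.

Next, $\mathcal E(\mathbf 1_{V_-})=|V_-|+w_\times(V)\le(1+a)n$ and $t^2\le n\|f\|_2^2/(\gamma n)^2$. Using $\gamma\le1/2$,
$$\mathcal E(g)\le2\mathcal E(f')+2t^2\mathcal E(\mathbf 1_{V_-})\le\Big(4+16a+\frac{2(1+a)}{\gamma^2}\Big)\mathcal E(f)\le\Lambda\,\mathcal E(f).$$
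Substituting into (3) gives $x^\top Kx\ge\mathcal E(f)/\Lambda$. ∎

### B.4 Proof of Lemma 7

We first prove the maximum principle: if $x\ge0$ and $x\neq0$, then $h=Bx$ attains its maximum on the support of $x$. Indeed, the maximum is positive, and at a maximizer $u$,
$$x_u=h_u+\sum_vw_{uv}(h_u-h_v)>0.$$

Let $q=|T|$. Let $\phi_1\ge\dots\ge\phi_q$ be the values of $By$ on $T$, and set $\phi_{q+1}=0$. Let $U_j$ be the prefix of size $j$, and let $\zeta=\max_j\|y_{U_j}\|_B^2/j$.

On $T\setminus U_j$ we have $By_{T\setminus U_j}\le By\le\phi_{j+1}$. By the maximum principle, $By_{T\setminus U_j}\le\phi_{j+1}$ everywhere. Therefore $By_{U_j}$ is at least $\phi_i-\phi_{j+1}$ at the $i$-th node of $T$, and
$$j\zeta\ge\|y_{U_j}\|_B^2\ge\mu\sum_{i\le j}(\phi_i-\phi_{j+1}).$$

Writing $\bar\phi_j$ for the average of $\phi_1,\dots,\phi_j$, this says $\bar\phi_j-\phi_{j+1}\le\zeta/\mu$. In particular, $\bar\phi_q\le\zeta/\mu$. For $j<q$,
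$$\bar\phi_j-\bar\phi_{j+1}=\frac{\bar\phi_j-\phi_{j+1}}{j+1}\le\frac{\zeta}{\mu(j+1)}.$$
Summing gives $\phi_1=\bar\phi_1\le H_q\zeta/\mu$. Finally, $\phi_1=\max_{v\in V}(By)_v$ by the maximum principle. ∎

### B.5 Proof of Lemma 8

*Step I: Choosing the parameters.* Let $y^*$ be a marginal vector attaining $\Gamma=\Gamma(g)$. By submodularity and monotonicity, $y^*(U)\le g(U)$ for every $U$. Charging each pair to its lighter node gives
$$\Gamma\le2\sum_vy^*_v\sum_{u:\,y^*_u\ge y^*_v}B_{vu}y^*_u.$$
So there is a node $v$ with $y_v^*>0$ such that the set $X=\{u:y^*_u\ge y^*_v\}$ and the number $h=\sum_{u\in X}B_{vu}y^*_u$ satisfy
$$y^*_vh\ge\Gamma/(2k),\qquad |X|\le k.$$

Both $y^*_v$ and $h$ are at most $g_{\max}$, and $\Gamma\ge g_{\max}^2/n$. Hence both are at least $g_{\max}/(2kn)$. The algorithm therefore tries this $v$ with some
$$\mu\in(y^*_v/4,\,y^*_v/2],\qquad\theta\in(h/8,\,h/4].$$
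Let $T$ be the set accepted in this run and let $y$ be its marginal vector.

*Step II: We show that $(By)_v\ge\theta$.* If $|T|=k$, this follows from the acceptance rule. Otherwise, every node was scanned. Each $u\in X\setminus T$ has $r_u<\mu\le y^*_u/2$ or $B_{vu}r_u<\theta/k$. Thus
$$\sum_{u\in X\setminus T}B_{vu}r_u\le h/2+\theta.$$

For every prefix $\Pi$ of the scan order, monotonicity and submodularity give
$$y^*(X\cap\Pi)\le g(X\cap\Pi)\le g(T\cap\Pi)+\sum_{u\in(X\setminus T)\cap\Pi}r_u=y(\Pi)+\sum_{u\in(X\setminus T)\cap\Pi}r_u.$$
The row $B_{v\cdot}$ is a non-negative combination of the indicator vectors of these prefixes. The same combination of the inequalities yields $h\le(By)_v+h/2+\theta$. Hence $(By)_v\ge h/2-\theta\ge\theta$, and in particular $T\ne\emptyset$.

*Step III: Sweeping.* Lemma 7 gives $U\subseteq T$ with
$$\frac{\|y_U\|_B^2}{|U|}\ge\frac{\mu\theta}{H_k}\ge\frac{y^*_vh}{32H_k}\ge\frac{\Gamma}{64kH_k}.$$
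Deleting $T\setminus U$ from the accepted list can only increase the marginal values of the remaining nodes. So the recorded list satisfies the claimed bound. For the same reason, every recorded list has positive marginal values. ∎

### B.6 Proof of Theorem 6

We may assume that $c\neq0$, and we scale so that $\max_uc_u=1$. Let $S^*$ maximize $Q$ among sets of size at most $k$. Let $Q^*=Q(S^*)$ and $C^*=\max_{|S|\le k}C(S)$.

*Analysis with exact values.* Each appended group has positive marginal values, so it is disjoint from the current list. The loop therefore has at most $k$ iterations, and the final list $A$ has fewer than $2k$ nodes.

Among the lists of length less than $k$ on which the loop condition is tested, let $A'$ minimize $\Gamma(m_{A'})$, and call this minimum $\Gamma_0$. We claim that
$$\Gamma_0\le64H_k\|y(m,A)\|_B^2.$$
If the loop ends with $|A|<k$, then $\Gamma_0=0$. Otherwise, $y(m,A)$ is the sum of the non-negative marginal vectors of the groups. Its squared norm is at least the sum of theirs, which by Lemma 8 is at least $|A|\Gamma_0/(64kH_k)$. This proves the claim.

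Lemma 2 with empty base set, together with Lemma 1, gives $\|y(m,A)\|_B\le(1+\sqrt\kappa)\sqrt{Q(A)}$. Hence
$$\Gamma_0\le256\kappa H_kQ(A).$$

Now apply Lemma 2 with base set $A'$ and any ordering of $S^*$:
$$\|\mathbb E\nu_{S^*}\|_B\le\|\mathbb E\nu_{A'\cup S^*}\|_B\le\sqrt{Q(A)}+\sqrt{\Gamma_0}+\sqrt{\kappa C^*}.$$
By Lemma 1,
$$Q^*\le(1+3\kappa)C^*+3(1+256\kappa H_k)Q(A).$$

The greedy algorithm is a $(1-1/e)$-approximation for monotone submodular functions under a cardinality constraint [18]. So $C^*\le2C(S_0)\le2Q(S_0)$. Also $\nu_A\le\nu_{S_1}+\nu_{S_2}$, so $Q(A)\le2Q(S_1)+2Q(S_2)$. The returned set $S$ therefore satisfies $Q^*\le O(\kappa H_k)Q(S)$.

*Sampling.* Let $\tilde m,\tilde C,\tilde Q$ be the averages over $O(n^5)$ independent possible worlds. In each world, the three quantities lie in $[0,n]$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n-1}$ all three averages are within $\eta=1/(10n)$ of their expectations on all $2^n$ sets.

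The functions $\tilde m$ and $\tilde C$ are monotone and submodular, so Lemma 8 and the greedy guarantee apply to them. Lemmas 1 and 2 apply to the true functions. Passing between the two changes a value of $C$ or $Q$ by at most $\eta$, and the $B$-norm of a marginal vector by at most $2\eta\sqrt n$. The argument above then gives
$$Q^*\le O(\kappa H_k)\,\big(Q(S)+1/n\big).$$

A node $u$ with $c_u=1$ has $C(\{u\})\ge B_{uu}\ge1/n$. Since greedy starts with the best singleton, $\tilde Q(S)\ge\tilde C(S_0)\ge1/n-\eta$. Thus $Q(S)\ge0.8/n$. This absorbs the additive term, and it shows that $\tilde Q(S)$ is within a factor 2 of $Q(S)$. ∎

### B.7 Proofs of Theorems 4 and 5

*Adding a linear term.* Let $\lambda\ge0$ be a vector and let $\ell(S)=\mathbb E[\lambda(R(S))]$. This function is monotone and submodular. Its maximum is at least $\|\lambda\|_\infty$, and $\lambda(R(S))\le n\|\lambda\|_\infty$ always. Hence greedy on a sample as above finds a set $S_\ell$ within a factor 3 of optimal and estimates its value within a factor 2, with probability at least $1-2^{-n-1}$.

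Let $S_Q$ be the set from Theorem 6. Return $S_\ell$ or $S_Q$ according to which of the estimates of $\ell(S_\ell)$ and $Q(S_Q)$ is larger. Since $\ell,Q\ge0$, this maximizes $\ell+Q$ within a factor $O(\kappa H_k)$.

*Theorem 4.* The increase equals $\ell(S)+Q(S)$ for $\lambda_u=2\Delta_u(Bs)_u\ge0$.

*Theorem 5, part 2.* Let $Q_K(S)=\mathbb E[\Delta_{R(S)}^\top K\Delta_{R(S)}]$. Applying Lemma 3 in each possible world gives $Q/\Lambda\le Q_K\le Q$.

We have $Ks=z-\bar z\mathbf 1$. With $\lambda_u=2\max\{0,\Delta_u(z_u-\bar z)\}$, every $S$ therefore satisfies
$$\frac{\ell(S)+Q(S)}{\Lambda}-\omega\le F(S)-F_0\le\ell(S)+Q(S).$$
An approximate maximizer of $\ell+Q$ has the required property.

*Theorem 5, part 1.* Since $K\succeq0$, every $S$ satisfies
$$\frac{Q(S)}{2\Lambda}-F_0\le F(S)\le2F_0+2Q(S).$$
The density $a$, and hence $\Lambda$, can be computed in polynomial time [12]. Return $S_Q$ if the estimate of $Q(S_Q)$ is at least $8\Lambda F_0$, and return $\emptyset$ otherwise.

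In the first case, $F(S_Q)\ge Q(S_Q)/(4\Lambda)\ge F_0$. In the second, $F_0\ge Q(S_Q)/(16\Lambda)$. So the returned value is at least $\max\{F_0,\,Q(S_Q)/(16\Lambda)\}$, while $F^*\le2F_0+O(\kappa H_k)Q(S_Q)$. ∎

### B.8 Proof of Theorem 9

**Part 1.** Take a small-set expansion instance with small $\eta$, where we may assume $k\ge2$. Set $W=P/\eta$, $p_{vu}=P_{uv}$, $s=0$ and $\varepsilon=1/2$. Then $L=(I-P)/\eta$, and the objective is $\frac14\mathbb E\|\mathbf 1_{R(S)}\|_B^2$.

In the Yes case, some $S$ of size $k$ has $\mathcal E(\mathbf 1_S)\le2k$. By (1), $\|\mathbf 1_{R(S)}\|_B^2\ge\|\mathbf 1_S\|_B^2\ge k/2$.

In the No case, put $r=\eta^{-1/4}$. Every $U$ with $|U|\le rk$ has $\mathbf 1_U^\top P\mathbf 1_U\le2r^2\eta k$. This is clear if $|U|\le k$. Otherwise, it follows because a random $k$-subset of $U$ contains any given pair with probability at least $1/(2r^2)$.

Let $|S|\le k$ and $f=B\mathbf 1_S$. Then $0\le f\le1$, $f(V)\le k$ and $f^\top Lf\le\mathcal E(f)=f(S)\le k$. The vector $g=\max\{f-1/r,0\}$ has support of size at most $rk$, and $g^\top Lg\le f^\top Lf$. Therefore
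$$\|g\|_2^2=\eta\,g^\top Lg+g^\top Pg\le3r^2\eta k,$$
and
$$\|\mathbf 1_S\|_B^2=f(S)\le k/r+\sqrt k\,\|g\|_2\le3\eta^{1/4}k.$$
Splitting $R(S)$ into sets of size at most $k$ gives
$$\|\mathbf 1_{R(S)}\|_B^2\le3\eta^{1/4}k\,(1+|R(S)|/k)^2.$$

Since $P$ is doubly stochastic, the cascade of one seed is dominated by a branching process. In it, the number of spreading children of each spreader has mean $\delta$ and variance at most $\delta$. The number of all its children has mean 1 and variance at most 1. The number $X_j$ of spreaders in generation $j$ satisfies
$$\mathbb EX_{j+1}^2\le\delta^2\mathbb EX_j^2+\delta^{j+1},$$
so $\mathbb EX_j^2\le\delta^j/(1-\delta)$. The full size of generation $j+1$ has second moment at most twice this bound.

Minkowski's inequality over generations and seeds gives $\mathbb E|R(S)|^2=O_\delta(k^2)$. The objective is thus $O_\delta(\eta^{1/4}k)$, and the gap is unbounded as $\eta\to0$.

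For polarizing content, give all nodes opinion $\tau=1/n^2$ and add a disjoint copy of the graph with opinions 0. This instance is aligned, with $a=0$ and $\gamma=1/2$. Both $F_0$ and the linear term are $O(1/n)$, and $Q/24\le Q_K\le Q$ by Lemma 3. So the gap remains unbounded.

**Part 2.** Fix a large integer $t$. Consider polynomials
$$\psi(\xi)=\sum_eb_e\prod_{i\in e}\xi_i,\qquad\xi\in\{\pm1\}^N,$$
with $M$ triples $e$ and signs $b_e\in\{\pm1\}$. By Håstad's theorem [13], it is NP-hard to distinguish $\max\psi\ge M/2$ from $\max\psi\le M/t$. Since $\psi$ is odd, $|\psi|\le M/t$ in the second case. By repeating all triples, we may assume $M\ge tN$.

*Construction.* Set $k=N$, $\tau=1/2$ and $\varepsilon=1/4$. The graph consists of two disjoint copies of the following gadget.

- There is a center $o$ and a hub $h_i$ for each variable. They have opinion 1, so the content does not move them.
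- For each triple $e$ and each $T\subseteq e$, let $\beta_T=32^{|T|}(-31)^{3-|T|}$. There are $|\beta_T|$ *targets* of sign $b_e\operatorname{sgn}\beta_T$. Their opinion is $3/4$ if the sign is positive and $1/4$ otherwise.
- Each such target $u$ is joined to every $h_i$ with $i\in T$ by an edge of weight $t$, and $p_{h_iu}=1/16$.
- The center is joined to every other node of the gadget by an edge of weight $13t$. All remaining probabilities are 0.

Targets have degree at most $16t$, so (WC) holds. Charge each edge to its target endpoint, or to its hub if it has none. Each node receives weight at most $16t$, so $a\le16t$. Each triple yields $63^3$ targets whose signs sum to $b_e$. Hence $n=\Theta(M)$, $\gamma\ge1/3$ and $|\bar z-1/2|\le0.01$.

*Alignment.* Put $x=s-\bar z\mathbf 1$ and $g=z-\bar z\mathbf 1$. Then $(I+L)g=x$, and $g$ sums to zero on each gadget. The equation at the center reads $(1+13tn/2)g_o=x_o$, so $13t|g_o|\le0.01$.

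At a non-center node maximizing $|g_u|$, the equation gives $13t|g_u|\le\|x\|_\infty+0.01\le0.52$. Hence $t|g_h|\le0.04$ for every hub $h$. At a target $u$, the number $(1+d_u)g_u$ therefore differs from $x_u$ by at most $0.13$. Since $|x_u|\ge0.24$, the instance is aligned.

*The gap.* Let $Y_1,Y_2$ be the sums of the signs of the reached targets in the two gadgets. Each gadget contains a spanning star of weight $13t$, so its non-zero Laplacian eigenvalues are at least $13t$. The gadgets have equal innate opinions, and so
$$0\le F(S)-\frac{\mathbb E(Y_1-Y_2)^2}{16n}\le\frac n{13t}.$$
In particular, $F_0=O(M/t)$.

In one gadget, let $\xi_i=-1$ if $h_i$ is a seed and $\xi_i=1$ otherwise. An unseeded target of type $(e,T)$ is missed with probability $\prod_{i\in T}(31+\xi_i)/32$. Moreover,
$$\sum_{T\subseteq e}\beta_T\Big(1-\prod_{i\in T}\frac{31+\xi_i}{32}\Big)=1-\prod_{i\in e}\xi_i.$$
So the expected signed sum is $\psi(\mathbf 1)-\psi(\xi)$, up to an error of at most the number of seeded targets.

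If $\psi(\xi)\ge M/2$, then one of $\xi$ and $-\xi$ gives $|\mathbb EY_1|\ge M/2$. Seeding only the corresponding hubs of the first gadget gives $F(S)=\Omega(M)$.

If instead $|\psi|\le M/t$, then $|\mathbb EY_j|\le3M/t$ for every $S$ with $|S|\le k$. The targets are reached independently, so $\operatorname{Var}Y_j\le n$. Hence $F(S)=O(M/t)$.

Both $F$ and $F-F_0$ thus have a gap of $\Omega(t)$. Take $t=\lfloor a_0/16\rfloor$.

**Part 3.** We reduce from minimum bisection [11]. Given a graph $G_0$ on $N=2k\ge4$ nodes and an integer $0\le b\le N^2$, it is NP-hard to decide whether some set of $k$ nodes has at most $b$ outgoing edges.

Add weight $N^3$ between every pair of nodes of $G_0$. Put
$$T=1+N^4,\qquad\beta=\frac13+\frac1{2T}-\frac{b+1/2}{kT^2}\ge\frac13.$$
Let $\varepsilon=1/10$ and $\tau=1/4$, and give the nodes of $G_0$ opinion $1/2-3\varepsilon\beta/4$. Add two disjoint unit-weight perfect matchings on $N$ nodes each, one with opinions 0 and one with opinions 1. Set all $p_{vu}=0$. Then $a=0$, $\gamma=1/3$ and $z=s$, and only seeds in $G_0$ have any effect.

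Let $S$ consist of $j$ nodes of $G_0$, and let $L_0$ be the original Laplacian of $G_0$. On vectors that are supported on $G_0$ and sum to zero, $I+L$ acts as $TI+L_0$. Expanding its inverse, with $\|L_0\|\le N$, gives
$$\frac{F(S)-F_0}{\varepsilon^2}=\frac{2j^2}{3N}+\frac{j(1-j/N)}T-\frac{\operatorname{cut}_{G_0}(S)}{T^2}-\beta j+r,\qquad0\le r\le\frac{N^3}{T^3}<\frac1{4T^2}.$$

For $1\le j<k$, this is at most $j\big(-2/(3N)+2/T\big)<0$. For $j=k$, it equals $(b+1/2-\operatorname{cut}_{G_0}(S))/T^2+r$, which is positive exactly when $\operatorname{cut}_{G_0}(S)\le b$. ∎
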